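# Tree Sizes of Perspective Reformulations for Gaussian Subset Selection: Why the Tightest Diagonal Is Not the Best

Claude

*Autonomous unpublished manuscript*

The perspective reformulation of a cardinality constrained quadratic program depends on a diagonal extracted from its Hessian. Zheng, Sun and Li computed the diagonal with the tightest root bound, yet their subset selection instances were solved faster by its average with the maximum-trace diagonal. We prove an asymptotic form of this reversal. The setting is the selection of $K$ out of $n$ unbounded variables from $m$ Gaussian observations, where $n/m\to\rho^2\in(0,1)$, $K\to\infty$, $K=o(n)$, and the true coefficient vector is zero or spread out. For every fixed convex combination of the two diagonals, the smallest tree that proves exact optimality by branching on the indicators has $\binom nK^{\theta+o(1)}$ nodes with high probability, and we find $\theta$ in closed form. When $m=2n$, it is about $0.547$ for the maximum-trace diagonal, $0.5$ for the tightest one and $0.485$ for their average. We also construct a diagonal from two eigenvalue computations that attains the optimal exponent, about $0.172$ when $m=2n$. Recomputing the tightest diagonal at every node does not lower this exponent.

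*Key words:* subset selection; perspective reformulation; diagonal decomposition; semidefinite program; branch-and-bound; average-case analysis

---

# 1. Introduction

## 1.1. Problem and background

Given $A\in\Re^{m\times n}$ of full column rank and a nonzero $b\in\Re^m$, the subset selection problem is to minimize $\|Ax-b\|^2$ subject to $|\mathrm{supp}(x)|\le K$. Put $Q=A^TA/m$ and $c=A^Tb/\|b\|$. Replacing $x$ by $(\|b\|/m)x$ gives the equivalent problem

$$
(\mathrm P)\qquad R^*=\max\{2c^Tx-x^TQx \mid |\mathrm{supp}(x)|\le K\}.
$$

Thus $R^*$ is a multiple of the explained sum of squares, and relaxations bound it from above.

A vector $d\ge0$ is *admissible* if $Q-D\succeq0$, where $D=\mathrm{diag}(d)$. The perspective reformulation (Frangioni and Gentile (2006, 2007); Günlük and Linderoth (2010)) introduces indicators $y_i$ and replaces $d_ix_i^2$ by $d_ix_i^2/y_i$. Its value at $y\in[0,1]^n$ is

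$$
f_d(y)=\max\Big\{2c^Tx-x^TQx-\sum_{y_i>0}d_i\Big(\frac1{y_i}-1\Big)x_i^2 \;\Big|\; \mathrm{supp}(x)\subseteq\mathrm{supp}(y)\Big\}.
$$

A *node* is a pair $(S,Z)$ of disjoint index sets. Indices outside $S\cup Z$ are *free*. The bound of the node is

$$
R_d(S,Z)=\sup\{f_d(y)\mid y\in[0,1]^n,\ e^Ty\le K,\ y_i=1\ (i\in S),\ y_i=0\ (i\in Z)\},
$$

where $e$ is the all-one vector. The root bound is $R_d=R_d(\emptyset,\emptyset)$.

Two semidefinite programs are commonly used to choose $d$. The "small" SDP of Frangioni and Gentile (2007) returns an admissible $d_{\rm s}$ maximizing $e^Td$. The "large" SDP of Zheng et al. (2014) returns an admissible $d_{\rm l}$ minimizing $R_d$. The resulting bound equals that of a lifted semidefinite relaxation (Dong et al. (2015); Han et al. (2022); Hou et al. (2026)). Stronger relaxations were developed by Atamtürk and Gómez (2019) and Frangioni et al. (2020). Hou et al. (2026) search among the optimal dual solutions for one that is more effective in variable fixing. For nonconvex problems, Nohra et al. (2021) update diagonal perturbations within the tree.

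Tree sizes are better understood for linear integer programs; see Chvátal (1980) and Dey et al. (2023). Shah et al. (2024) constructed instances on which one extra cut makes the strong branching tree exponentially larger. That effect comes from the branching rule. The effect studied here persists under optimal branching and occurs on typical random instances.

## 1.2. Research motivation and main contributions

Zheng et al. (2014) also tested the average $d_{\rm c}=(d_{\rm s}+d_{\rm l})/2$, whose root bound cannot be better than that of $d_{\rm l}$. On their Gaussian subset selection instances without sign constraints, where $m=2n$, it had the lowest mean running time in all eight groups and the fewest nodes in six (their Table 5). Is there a reason for this, and which diagonal gives the smallest tree?

A *tree* starts at $(\emptyset,\emptyset)$. Each internal node $(S,Z)$ has the children $(S\cup\{i\},Z)$ and $(S,Z\cup\{i\})$ for some free $i$. We study two quantities.

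- $T(d)$ is the least number of nodes in a tree all of whose leaves satisfy $R_d(S,Z)\le R^*$.
- $T_{\rm dyn}$ is the same minimum when each leaf may use its own $d\ge0$, and $Q-D$ need only be positive semidefinite after the rows and columns in $Z$ are deleted.

The second quantity covers solving the large SDP anew at every node. Clearly $T_{\rm dyn}\le T(d)$ for all admissible $d$.

All our results concern the following model.

**Assumption 1** *We have $b=A\bar x+\epsilon$, where the entries of $A$ and $\epsilon$ are independent standard normal variables. The vector $\bar x$ is deterministic and satisfies $n\|\bar x\|_\infty^2\le C_0(1+\|\bar x\|^2)$ for a constant $C_0$. As $n\to\infty$,*

$$
n/m\to\rho^2\ \text{ with }\rho\in(0,1),\qquad K\to\infty,\qquad K/n\to0.
$$

This includes pure noise. By conditioning on $\bar x$, it also includes the generator described by Zheng et al. (2014), in which the $\bar x_i$ are uniform on $[-1,1]$. We do not impose their artificial bounds on $x$.

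Let $d_\omega=\omega d_{\rm s}+(1-\omega)d_{\rm l}$ for a fixed $\omega\in[0,1]$. Theorem 1 shows that, with high probability, $T(d_\omega)=\binom nK^{\theta(\omega)+o(1)}$, where

$$
\theta(\omega)=\frac{\rho^2+2\omega\rho(1-\rho)}{\big(1+(1-\rho)\sqrt\omega\big)^2}. \tag{1}
$$

The minimum is at $\omega=\rho^2/4$. Hence, for every $\rho$, a suitable step from $d_{\rm l}$ towards $d_{\rm s}$ shrinks the tree by a positive power of $\binom nK$, although $d_{\rm s}$ itself is worse than $d_{\rm l}$.

Theorem 2 shows that a simple two-level diagonal $d_*$ does better than every $d_\omega$. Both $T(d_*)$ and $T_{\rm dyn}$ equal $\binom nK^{\theta_*+o(1)}$ with high probability, where

$$
\theta_*=\frac{\rho^2}{\big(1+\sqrt{1-\rho^2}\big)^2}. \tag{2}
$$

The lower bounds hold for every rule of branching on the indicators. The upper bounds are attained by branching in decreasing order of $|c_i|$. We know of no earlier work that determines such exponents for a perspective reformulation.

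Table 1: Limits for $m=2n$, evaluated from Theorems 1 and 2

| Diagonal | $R_d/R^*$ | Tree exponent |
|---|---|---|
| $d_{\rm s}$ or $\lambda_{\min}(Q)e$ | 11.66 | 0.547 |
| $d_{\rm l}$ | 2 | 0.5 |
| $d_{\rm c}=d_{1/2}$ | 3.41 | 0.485 |
| $d_{1/8}$ (best combination) | 2.23 | 0.453 |
| $d_*$ | 2 | 0.172 |
| large SDP at every node | 2 | 0.172 |

The exponents reflect the shapes of the diagonals. The vector $d_{\rm s}$ is nearly constant, so it spends too much of the Hessian on unimportant variables. The vector $d_{\rm l}$ behaves like a multiple of $(c_i^2)$. It makes weak variables look as attractive to the relaxation as strong ones, so excluding strong variables barely improves the bound. Averaging reduces both defects, and $d_*$ avoids both.

## 1.3. Outline of the paper

Section 2 approximates all node relaxations by separable functions. Section 3 describes $d_*$, $d_{\rm l}$ and $d_{\rm s}$. Section 4 counts nodes and proves the two theorems. Section 5 discusses their scope.

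*Notation*: Assumption 1 is in force throughout. We put

$$
\lambda=(1-\rho)^2,\quad \gamma=1-\rho^2,\quad N=n/K,\quad L=2\log N,\quad t_i=c_i^2/L,\quad H_t=\{i\mid t_i\ge t\}.
$$

Then $0<\lambda<\gamma<1$, $KL=o(n)$, $\log n=o(KL)$ and $\binom nK=N^{(1+o(1))K}$. Almost surely all $t_i$ are positive. We write $a_i$ for the $i$th column of $A$, $\mathbf 1_S$ for the indicator vector of $S$, and $\|\cdot\|$ for the Euclidean or operator norm.

Estimates on the data are asserted on events whose probability tends to one. Their error terms are deterministic. These terms may depend on parameters declared fixed, but not on indices, sets, nodes or diagonals. When a bound holds for each fixed value of a parameter, we pass to a limit by letting that parameter vary slowly with $n$.

# 2. A Separable Approximation of the Node Relaxations

For a nonempty index set $B$, let $\Sigma_B=((Q^{-1})_{BB})^{-1}$. This Schur complement satisfies

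$$
u^T\Sigma_Bu=\min\{x^TQx\mid x_B=u\}. \tag{3}
$$

**Lemma 1** *We have $\lambda_{\min}(Q)=\lambda+o(1)$ and $\|Q\|\le4$. For any deterministic $p=o(n)$, all nonempty $B$ with $|B|\le p$ satisfy $\|Q_{BB}-I\|=o(1)$ and $\|\Sigma_B-\gamma I\|=o(1)$.*

Proof. For $k\ge\ell$, the singular values of a standard Gaussian $k\times\ell$ matrix lie within $\sqrt\ell+u$ of $\sqrt k$ with probability at least $1-2\exp(-u^2/2)$ (Davidson and Szarek (2001), Theorem II.13). With the Marchenko–Pastur law, this gives the first statement.

The matrix $m\Sigma_B$ is the Gram matrix of the columns in $B$ after projection onto the orthogonal complement of the other columns. Thus $mQ_{BB}$ and $m\Sigma_B$ are Wishart matrices with $m$ and $m-n+|B|$ degrees of freedom. There are $\exp(o(n))$ sets $B$, so a union bound with a suitable $u=o(\sqrt n)$ completes the proof. □

Suppose that $d$ is allowed at a node $(S,Z)$ in the definition of $T_{\rm dyn}$, and that $|Z|\le2n/L$. For $i\notin Z$, identity (3) with $B=Z\cup\{i\}$ gives

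$$
d_i\le\min\{x^TQx\mid x_i=1,\ x_Z=0\}=(\Sigma_B)_{ii}=\gamma+o(1). \tag{4}
$$

In particular, (4) holds for all entries of all admissible vectors.

**Lemma 2** *The scores $t_i$ have the following properties.*

(*a*) *For fixed $t\in(0,1)$, $|H_t|\ge KN^{1-t-o(1)}$. Also, only $o(n)$ indices have $c_i^2\ge\sqrt L$.*

(*b*) *For $|\Delta|\le K$, at most $N^{\Delta+o(K)}$ sets $S$ satisfy $|S|\le K$ and $\sum_{i\in S}(1-t_i)\le\Delta$.*

(*c*) *If $y\in[0,1]^n$ and $e^Ty\le K$, then $\sum_iy_it_i\le K+o(K)$.*

(*d*) *For fixed $C$, if $w\in[0,1]^n$ and $\sum_iw_it_i\le CK$, then $e^Tw=o(n)$.*

Proof. Let $\sigma^2=1+\|\bar x\|^2$. Given $b$, the vector $c$ is Gaussian with mean $\bar x\|b\|/\sigma^2$ and covariance $I-\bar x\bar x^T/\sigma^2$. With an independent standard normal $\xi$, the vector

$$
z=c-\bar x\|b\|/\sigma^2+\xi\bar x/\sigma
$$

is therefore standard Gaussian. Since $\|b\|^2\le2m\sigma^2$, Assumption 1 gives $\|c-z\|_\infty\le C_1$ for a constant $C_1$.

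The number of indices with $|z_i|\ge\sqrt{tL}+C_1$ is binomial with mean $KN^{1-t-o(1)}\to\infty$. This proves the first part of (*a*). For fixed $\nu\in(0,1)$, the law of large numbers gives

$$
\sum_iN^{\nu t_i}=\sum_i\exp(\nu c_i^2/2)\le\sum_i\exp\big(\nu(|z_i|+C_1)^2/2\big)\le C_\nu n,
$$

which implies the second part.

The same estimate gives

$$
\sum_S\prod_{i\in S}N^{\nu t_i-1}=\prod_i(1+N^{\nu t_i-1})\le\exp(C_\nu K).
$$

Each set counted in (*b*) contributes at least $N^{-\Delta-2(1-\nu)K}$ to this sum. Letting $\nu\uparrow1$ proves (*b*).

Taking $\Delta=-\delta K$ with fixed $\delta\in(0,1)$ makes the count in (*b*) smaller than one. Hence $\sum_{i\in S}t_i\le K+o(K)$ whenever $|S|\le K$. This proves (*c*) at the vertices of the polytope, and so everywhere.

For (*d*), let $\eta=(KL/n)^{1/4}\to0$. Given $b$, each $c_i$ has variance at least $1-C_0/n$. By Markov's inequality, only $o(n)$ indices have $|c_i|\le\eta$. The other indices contribute at most $CKL/\eta^2=o(n)$ to $e^Tw$. □

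For $d\ge0$ and $y\in[0,1]^n$, define

$$
F_d(y)=\sum_{y_i>0}\frac{t_iy_i}{y_i+d_i(1-y_i)}. \tag{5}
$$

If $0<d_i\le1$ for all $i$, then

$$
F_d(y)\le\sum_iy_it_i/d_i. \tag{6}
$$

**Lemma 3** *For fixed $C>0$, all $d\ge0$ and $y\in[0,1]^n$ satisfy*

$$
\min\{f_d(y)/L,\ CK\}=\min\{F_d(y),\ CK\}+o(K).
$$

Proof. Put $w_i=y_i/(y_i+d_i(1-y_i))\in[0,1]$, with $w_i=0$ if $y_i=0$. Then $F_d(y)=\sum_iw_it_i$ and $f_d(y)=\Psi(w)$, where

$$
\Psi(w)=\max\Big\{2c^Tx-x^T(Q-I)x-\sum_{w_i>0}x_i^2/w_i\;\Big|\;\mathrm{supp}(x)\subseteq\mathrm{supp}(w)\Big\}.
$$

Suppose first that $\sum_iw_it_i\le CK$. By Lemma 2(*d*), $e^Tw\le\eta^2n$ for a deterministic $\eta\to0$. So $B=\{i\mid w_i>\eta\}$ has at most $\eta n$ elements. With $W=\mathrm{diag}(w)$, Lemma 1 yields

$$
\|W^{1/2}(Q-I)W^{1/2}\|\le\|Q_{BB}-I\|+2\sqrt\eta\,\|Q-I\|=o(1).
$$

Substituting $x=W^{1/2}u$ now gives $\Psi(w)=(1+o(1))\sum_iw_ic_i^2$, as required.

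If $\sum_iw_it_i>CK$, scale $w$ down until equality holds and use the fact that $\Psi$ is nondecreasing. □

Let $\hat R$ be the best value of (P) on the support formed by the $K$ largest $|c_i|$. Since $F_d(\mathbf 1_S)=\sum_{i\in S}t_i$, Lemmas 2 and 3 give

$$
\hat R=(1+o(1))KL,\qquad R^*=(1+o(1))KL. \tag{7}
$$

The relaxation can exceed this value by spreading its remaining budget over many variables.

**Lemma 4** *Fix $t\in(0,1)$ and $r>0$. Let $|S|\le K$ and $k\in\{K,2K\}$. Suppose that $J\subseteq H_t\setminus S$, $|J|\ge KL$, $d\ge0$, and $d_i\le t_i/r$ for all $i\in J$. Then $y=\mathbf 1_S+\frac{k-|S|}{|J|}\mathbf 1_J$ satisfies*

$$
f_d(y)/L\ge\sum_{i\in S}t_i+r(k-|S|)-o(K).
$$

Proof. For $i\in J$ we have $y_i\le2/L$. The $i$th term of (5) is therefore at least

$$
\frac{t_iy_i}{y_i+t_i/r}\ge\frac{ry_i}{1+2r/(tL)}.
$$

This proves the bound for $F_d(y)$. Its right side is $O(K)$ by Lemma 2(*c*), so Lemma 3 transfers it to $f_d(y)/L$. □

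Take $S=\emptyset$, $J=H_t$ and $r<t/\gamma$, use (4), and let $t\uparrow1$ and $r\uparrow1/\gamma$. For every admissible $d$ we obtain

$$
\sup\{f_d(y)\mid y\in[0,1]^n,\ e^Ty=k\}\ge(1-o(1))kL/\gamma,\qquad k\in\{K,2K\}. \tag{8}
$$

# 3. Structure of the Diagonal Decompositions

## 3.1. A two-level diagonal

By (4), no entry of an admissible vector can much exceed $\gamma$. The constant vector $\gamma e$ is not admissible, but this level can be reached on all the variables that matter. Let $B=\{i\mid c_i^2\ge\sqrt L\}$ and $\eta=L^{-1/4}$, and define

$$
d_*=(1-\eta)\,\lambda_{\min}(\Sigma_B)\,\mathbf 1_B+\eta\,\lambda_{\min}(Q)\,e. \tag{9}
$$

With high probability $B\ne\emptyset$, and $\eta<1$ for large $n$.

**Proposition 1** *The vector $d_*$ is admissible. For $y\in[0,1]^n$ with $e^Ty\le K$,*

$$
F_{d_*}(y)\le\gamma^{-1}\sum_iy_it_i+o(K). \tag{10}
$$

*Both $R_{d_*}$ and $\min\{R_d\mid d\text{ admissible}\}$ equal $(1+o(1))KL/\gamma$.*

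Proof. By (3), $d_*$ is a convex combination of two admissible vectors. Since $|B|=o(n)$, Lemma 1 gives $(d_*)_i=\gamma+o(1)$ on $B$. Outside $B$ we have $t_i/(d_*)_i\le L^{-1/4}/\lambda_{\min}(Q)=o(1)$. Thus (6) and Lemma 2(*c*) give (10), and also $F_{d_*}(y)\le K/\gamma+o(K)$. Lemma 3 and (8) finish the proof. □

## 3.2. The diagonal of the large SDP

Proposition 1 shows that the leading term of the root bound cannot distinguish $d_{\rm l}$ from $d_*$. We therefore use the exact optimality conditions.

**Proposition 2** *Every admissible minimizer $d_{\rm l}$ of $R_d$ has the following properties.*

(*a*) *$F_{d_{\rm l}}(y)\le e^Ty/\gamma+o(K)$ for all $y\in[0,1]^n$ with $e^Ty\le K$.*

(*b*) *For fixed $t\in(0,1)$, all but $O(KL)$ indices $i\in H_t$ satisfy $(d_{\rm l})_i\le(1+o(1))\gamma t_i$.*

Proof. We use the lifted form of the large SDP (cf. Dong et al. (2015)). Let $\mathcal C$ be the convex set of tuples $(x,X,\phi,y)$ with $X\succeq xx^T$, $\phi\ge0$, $y\in[0,1]^n$ and $x_i^2\le\phi_iy_i$ for all $i$. Consider

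$$
(\mathrm{SDP})\qquad \bar R=\max\{2c^Tx-\langle Q,X\rangle\mid(x,X,\phi,y)\in\mathcal C,\ \phi_i\le X_{ii}\ \forall i,\ e^Ty\le K\}.
$$

The maximum is attained because $Q\succ0$.

The point $(0,I,0,0)$ satisfies the explicit inequalities strictly. Dualizing $\phi_i\le X_{ii}$ with multipliers $d_i\ge0$ gives the dual value $R_d$ if $d$ is admissible, and $+\infty$ otherwise. Hence $\min_dR_d$ is attained and equals $\bar R$.

Fix any minimizer $d=d_{\rm l}$, and dualize $e^Ty\le K$ as well. Writing $\Gamma=X-xx^T$, we obtain $s\ge0$ such that

$$
\mathcal L=2c^Tx-x^T(Q-D)x-\langle Q-D,\Gamma\rangle-d^T\phi+s(K-e^Ty)
$$

has supremum $\bar R$ on $\mathcal C$. Every optimal solution of (SDP) maximizes $\mathcal L$ and satisfies

$$
(Q-D)\Gamma=0,\qquad d_i(X_{ii}-\phi_i)=0\quad\forall i. \tag{11}
$$

Moreover,

$$
f_d(y)\le\bar R+s(e^Ty-K)\qquad\forall y\in[0,1]^n. \tag{12}
$$

By Proposition 1, $\bar R=(1+o(1))KL/\gamma$. Taking $y=0$ in (12) bounds $s$ from above. Combining (12) with (8) for $k=2K$ bounds it from below. The result is

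$$
s=(1+o(1))L/\gamma. \tag{13}
$$

Now (12), (13) and Lemma 3 prove (*a*).

For (*b*), note that $\bar R>R^*$ by (7). We claim that, almost surely on the event $\bar R>R^*$, every optimal solution has $X_{ii}>0$ for all $i$.

Fix $i$, the vector $b$, and all columns of $A$ except $a_i$. These data determine problem (SDP) with the extra constraint $X_{ii}=0$. Choose one optimal solution $(x',X',\phi',y')$ of that restricted problem, and put $\Gamma'=X'-x'x'^T$. If the claim fails at index $i$ for some value of $a_i$, then this solution is also optimal for (SDP).

In that case $\Gamma'\ne0$. Otherwise $x_j'^2\le x_j'^2y_j'$ would force $y_j'=1$ on $\mathrm{supp}(x')$, giving $\bar R\le R^*$. The $i$th row of $\Gamma'$ vanishes, so $A\Gamma'$ is a nonzero matrix that does not depend on $a_i$. The $i$th row of (11) reads $a_i^TA\Gamma'=0$, which confines $a_i$ to a proper subspace. The failure event is semialgebraic and $(A,b)$ has a density, so Fubini's theorem proves the claim.

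Now take an optimal solution and put $g=c-(Q-D)x$. If $d_i>0$, then (11) gives $\phi_i=X_{ii}>0$. Maximality of $\mathcal L$ in $\phi_i$ forces $y_i>0$ and $\phi_i=x_i^2/y_i$. Keeping this relation, we may vary $x_i$ and decrease $y_i$. This gives

$$
g_i=d_ix_i/y_i,\qquad d_ix_i^2/y_i^2\ge s.
$$

Consequently $sd_i\le g_i^2$. This inequality is trivial when $d_i=0$, so it holds for every $i$.

The scaling $(x,X,\phi)\mapsto(\tau x,\tau^2X,\tau^2\phi)$ preserves feasibility, so optimality implies $c^Tx=\langle Q,X\rangle$. Hence $\bar R=\langle Q,X\rangle\ge\lambda_{\min}(Q)\|x\|^2$, and

$$
\|g-c\|^2\le\|Q\|^2\|x\|^2=O(KL).
$$

Thus all but $O(KL)$ indices satisfy $d_i\le(|c_i|+1)^2/s$. On $H_t$ we have $|c_i|\ge\sqrt{tL}\to\infty$, so (13) gives (*b*). □

## 3.3. The diagonal of the small SDP

Without its sign constraints, the small SDP is dual to an optimization over correlation matrices. Montanari and Sen (2016) found the leading value of such problems for Gaussian Wigner objectives. For orthogonally invariant objectives with a regular spectral edge, Esfandiari and Hajiaghayi (2026) determined the optimal rank and the limiting empirical distribution of the dual diagonal.

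Our trees are governed by a vanishing fraction of the coordinates, so we need to control every entry. Step 1 below uses the row normalization of Montanari and Sen. Step 2 is a coarse counterpart of the stability estimates of Esfandiari and Hajiaghayi.

**Proposition 3** *Every optimal solution of the small SDP satisfies $\|d_{\rm s}-\lambda e\|_\infty=o(1)$.*

Proof. It suffices to treat the problem without the constraint $d\ge0$. Indeed, the estimate then shows that all its optimal solutions are positive, so the two problems have the same optimal set. By SDP duality,

$$
\max\{e^Td\mid Q-D\succeq0\}=\min\{\langle Q,VV^T\rangle\mid V\in\Re^{n\times n}\text{ has unit rows}\}.
$$

Let $(d,V^*)$ be an optimal pair, so that $(Q-D)V^*=0$.

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $Q$, and put $M=Q-\mu_1I$. We use three standard facts.

- For fixed $\delta>0$, with high probability every $\mu_k$ is within $n^{-2/3+\delta}$ of the $k/n$ quantile of the Marchenko–Pastur law with ratio $n/m$ (Pillai and Yin (2014), Theorem 3.3). This law has a square-root edge. Hence $\mu_k-\mu_1$ has exact order $(k/n)^{2/3}$ when $k=\lceil n^\nu\rceil$ with fixed $\nu\in(0,1)$.
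- The span of the first $k$ eigenvectors is uniformly distributed. On an enlarged probability space, it is the column space of a standard Gaussian $n\times k$ matrix $G_k$.
- A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/(2\Lambda^2))$.

*Step 1: the optimal value.* Let $k=\lceil n^{2/5}\rceil$, and obtain $V_0$ by normalizing the rows of $G_k$. A row $g$ contributes at most $(\|g\|^2/k-1)^2$ to $\|V_0-G_k/\sqrt k\|_F^2$. This variable has mean $2/k$ and variance $O(k^{-2})$. By Chebyshev's inequality, $\|V_0-G_k/\sqrt k\|_F^2\le3n/k$. Also $\|G_k\|_F^2\le2nk$. Padded with zero columns, $V_0$ is feasible, so

$$
\langle M,V^*V^{*T}\rangle\le\langle M,V_0V_0^T\rangle\le4n(\mu_k-\mu_1)+6\|M\|n/k=O(n^{3/5}).
$$

*Step 2: the norm of $V^*$.* Let $\ell=\lceil n^{9/20}\rceil$. Write $V^*=G_\ell Y+E$, with the columns of $E$ orthogonal to those of $G_\ell$. Since $\mu_\ell-\mu_1$ has order $n^{-11/30}$, Step 1 gives $\|E\|_F^2=O(n^{29/30})$.

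The singular values of $G_\ell$ lie in $[\sqrt n/2,2\sqrt n]$. Hence the $\ell\times\ell$ matrix $P^*=(YY^T)^{1/2}$ has Frobenius norm at most $2$. Denote the rows of $G_\ell$ by $g_i^T$, and set

$$
\psi(P)=\frac1n\sum_i\big|\|Pg_i\|-1\big|.
$$

The rows of $V^*$ are unit vectors, so $\psi(P^*)\le\|E\|_F/\sqrt n=O(n^{-1/60})$.

For a fixed $P$ with $\|P\|_F\le2$, the value $\psi(P)$ is a $(2/\sqrt n)$-Lipschitz function of $G_\ell$. It deviates from its mean by more than $n^{-1/60}$ with probability at most $2\exp(-n^{29/30}/8)$. Both $\psi$ and its mean are $2$-Lipschitz in $P$ for the Frobenius norm. The ball $\|P\|_F\le2$ has a $(1/n)$-net of size $\exp(O(n^{9/10}\log n))$. A union bound over this net gives

$$
\mathbb E_g\big|\|P^*g\|-1\big|=O(n^{-1/60}), \tag{14}
$$

where the expectation is over an independent standard Gaussian vector $g$.

Let $p=\|P^*\|\le2$. We can write $\|P^*g\|^2=p^2z^2+\zeta$, where $z$ is standard normal and $\zeta\ge0$ is independent of $z$ with mean at most $4$. With probability at least $1/2$ we have $\zeta\le8$, and then

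$$
\sqrt{4p^2+\zeta}-\sqrt{p^2+\zeta}\ge3p^2/10.
$$

For such $\zeta$, the integrand in (14) is at least $3p^2/20$ on one of the two ranges $|z|\le1$ and $|z|\ge2$. Hence $p^2=O(n^{-1/60})$, and

$$
\|V^*\|^2\le8np^2+2\|E\|_F^2=O(n^{59/60}).
$$

Thus $V^*$ lies in the deterministic set $\mathcal V$ of $n\times n$ matrices with unit rows and $\|V\|^2\le n^{99/100}$.

*Step 3: exchanging two columns.* Fix $\tau\in(0,1)$. Let $V^{(i)}$ denote $V$ with its $i$th row multiplied by $1+\tau$, and put

$$
\Phi_i=\min_{V\in\mathcal V}\|AV^{(i)}\|_F^2/m.
$$

The expression being minimized equals

$$
e^Td+(2\tau+\tau^2)d_i+\langle Q-D,V^{(i)}V^{(i)T}\rangle.
$$

The last term is nonnegative, and it equals $\tau^2(Q_{ii}-d_i)$ at $V=V^*$. Therefore

$$
(2\tau+\tau^2)d_i\le\Phi_i-e^Td\le2\tau d_i+4\tau^2. \tag{15}
$$

Fix $i\ne j$. Let $A'$ be $A$ with columns $i$ and $j$ replaced by zero. With $v_i^T$ and $v_j^T$ denoting the corresponding rows of $V$, define

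$$
\Theta(u,u')=\frac1m\min_{V\in\mathcal V}\big\{\|A'V\|_F^2+2(1+\tau)u^TA'Vv_i+2u'^TA'Vv_j\big\}.
$$

Expanding the square and applying Lemma 1 to $B=\{i,j\}$ gives

$$
\Phi_i=\Theta(a_i,a_j)+(1+\tau)^2+1+o(1).
$$

Exchanging rows $i$ and $j$ of $V$ preserves both $\mathcal V$ and $A'V$. So the same formula holds for $\Phi_j$ with $\Theta(a_j,a_i)$.

Given $A'$, these two values of $\Theta$ have the same mean. When $\|A'\|\le2\sqrt m$, as Lemma 1 guarantees, the bound on $\|V\|$ makes $\Theta$ Lipschitz with constant $O(n^{-1/200})$. Gaussian concentration and a union bound over pairs yield $\max_{i,j}|\Phi_i-\Phi_j|=o(1)$.

Feasibility and optimality of $d$ give $\min_id_i\le\mu_1\le\max_id_i$. Apply the left inequality of (15) to the largest entry of $d$, which is positive, and the right inequality to the smallest. We get $\max_id_i-\min_id_i\le2\tau+o(1)$. Letting $\tau\downarrow0$ completes the proof. □

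# 4. Sizes of the Branch-and-Bound Trees

For $0<t<1<r$, put

$$
\kappa(t,r)=\frac{(1-t)(r-1)}{r-t}.
$$

This quantity governs both the lower and the upper bounds.

## 4.1. A lower bound for arbitrary branching

The next proof is a weighted adversary argument, of the kind used for tree-like resolution by Beyersdorff et al. (2010).

**Lemma 5** *Fix $0<t<1<r$, and let $H\subseteq H_t$ with $|H|\ge KN^{1-t-o(1)}$. Consider a tree in which each leaf $(S,Z)$ has a vector $d\ge0$ with $R_d(S,Z)\le R^*$. Suppose that, at each leaf with $|Z|\le2n/L$, this vector satisfies $d_i\le t_i/r$ for all free $i\in H$. Then the tree has at least $N^{(\kappa(t,r)-o(1))K}$ leaves.*

Proof. By shrinking $H$, we may assume $|H|\le KN^{1-t}\le n/L$. Put

$$
n_1=\lfloor|H|/(2K)\rfloor=N^{1-t-o(1)},\qquad n_0=\lfloor N/L\rfloor=N^{1-o(1)}.
$$

Give each index in $H$ the cost $r-t$, and each other index the cost $r$. Let $\pi(S)$ be the total cost of $S$. Fix $\delta\in(0,r-1)$ and set $\Pi=(r-1-\delta)K$. Note that $\pi(S)\le\Pi$ implies $|S|<K$.

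Call a node *open* if $\pi(S)\le\Pi$ and the node fixes at most $Kn_1$ indices in $H$ and at most $Kn_0$ outside $H$. An open node has $|Z|\le2n/L$, and at least $|H|/2\ge KL$ indices of $H$ are free. If it were a leaf, Lemma 4 would give

$$
R_d(S,Z)/L\ge t|S\cap H|+r(K-|S|)-o(K)=rK-\pi(S)-o(K)\ge(1+\delta)K-o(K),
$$

contrary to (7). So open nodes are internal.

We now select nodes recursively, starting with the root. Each selected node will fix at most $|S|n_1$ indices in $H$ and at most $|S|n_0$ outside $H$.

From a selected node with $\pi(S)\le\Pi$, follow the branches $y_i=0$. Stop as soon as this path has branched on $n_1$ indices in $H$ or on $n_0$ indices outside $H$. All nodes on the way are open, so one of these cases occurs. In the first case, select the $n_1$ children $y_i=1$ along the path with $i\in H$. In the second, select the $n_0$ such children with $i\notin H$.

The selected children have disjoint subtrees and satisfy the stated limits on fixed indices. If each raises the cost by $q$, then there are at least $N^{\chi q}$ of them, where

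$$
\chi=\min\Big\{\frac{\log_Nn_1}{r-t},\frac{\log_Nn_0}{r}\Big\}=\frac{1-t}{r-t}-o(1).
$$

The last equality uses $r>1$.

By induction from the bottom, each selected node has at least $N^{\chi(\Pi-\pi(S))}$ leaves in its subtree. The base case $\pi(S)>\Pi$ is trivial. Apply this at the root and let $\delta\downarrow0$. □

## 4.2. An upper bound for sorted branching

Relabel the variables so that $t_1\ge\dots\ge t_n$. The *sorted search* always branches on the smallest free index. It stops at a node if $|S|=K$, if no index is free, or if $R_d(S,Z)\le\hat R$. Each of these conditions implies $R_d(S,Z)\le R^*$. The best solution among the initial incumbent and the leaves of the first two kinds solves (P), so the search needs no knowledge of $R^*$.

Fix $\alpha,\beta\ge0$ with $0<\alpha+\beta<1$, and define

$$
r(t)=\frac{t}{\alpha+\beta t},\qquad \vartheta(\alpha,\beta)=\frac{1-\alpha-\beta}{(1+\sqrt\alpha)^2}.
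$$

**Lemma 6** *The supremum of $\kappa(t,r(t))$ over all $t\in(0,1)$ with $r(t)>1$ is $\vartheta(\alpha,\beta)$.*

Proof. Put $u=(1-\beta)(1-t)$ and $u'=(1-\beta)t-\alpha$. These range over the positive pairs with $u+u'=1-\alpha-\beta$. From $1/\kappa=1/(1-t)+1/(r-1)$ we get

$$
\frac{1-\beta}{\kappa(t,r(t))}=\beta+\frac{(1-\beta)^2}{u}+\frac{\alpha}{u'}.
$$

By the Cauchy–Schwarz inequality, the infimum of the right side is

$$
\beta+\frac{(1-\beta+\sqrt\alpha)^2}{1-\alpha-\beta}=\frac{(1-\beta)(1+\sqrt\alpha)^2}{1-\alpha-\beta}.\qquad\square
$$

**Lemma 7** *Suppose that*

$$
F_d(y)\le r(t)\,e^Ty+o(K) \tag{16}
$$

*holds uniformly over $t\in(0,1)$ and all $y\in[0,1]^n$ with $e^Ty\le K$ that are supported on $\{i\mid t_i\le t\}$. Then the sorted search has at most $N^{(\vartheta(\alpha,\beta)+o(1))K}$ nodes.*

Proof. An internal node is determined by $S$ and its branching index $p$. Put $t=t_p$, $j=|S|$ and $\Delta=\sum_{i\in S}(1-t_i)$. The ordering gives

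$$
\Delta\le j(1-t). \tag{17}
$$

If $t\ge1$, then $\Delta\le0$.

Suppose that $t<1$, and write $r=r(t)$. The node has bound greater than $\hat R$. By (7), Lemma 3 and (16), we have $K-o(K)\le j-\Delta+r(K-j)$. That is,

$$
\Delta\le(K-j)(r-1)+o(K). \tag{18}
$$

If $r\le1$, this gives $\Delta\le o(K)$. If $r>1$, average (17) and (18) with weights $(r-1)/(r-t)$ and $(1-t)/(r-t)$ to get $\Delta\le\kappa(t,r)K+o(K)$.

By Lemma 6, $\Delta\le\vartheta(\alpha,\beta)K+o(K)$ in all cases. Lemma 2(*b*) bounds the number of such sets $S$, and there are at most $n=N^{o(K)}$ choices of $p$. The leaves outnumber the internal nodes by one. □

## 4.3. Comparison of the diagonals

**Theorem 1** *Let Assumption 1 hold, and fix $\omega\in[0,1]$. For any choices of the optimal solutions $d_{\rm s}$ and $d_{\rm l}$,*

$$
\frac{\log T(d_\omega)}{\log\binom nK}\to\theta(\omega),\qquad
\frac{R_{d_\omega}}{R^*}\to\frac1{\omega\lambda+(1-\omega)\gamma}
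$$

*in probability, with $\theta(\omega)$ given by (1). The sorted search attains this exponent. The same conclusions hold if $d_{\rm s}$ is replaced by $\lambda_{\min}(Q)e$.*

Proof. Take $\alpha=\omega\lambda$ and $\beta=(1-\omega)\gamma$, so that $\vartheta(\alpha,\beta)=\theta(\omega)$.

For the lower bounds, fix $t\in(0,1)$ and $r$ with $1<r<r(t)$. By Propositions 2(*b*) and 3, all but $O(KL)$ indices of $H_t$ satisfy

$$
(d_\omega)_i\le t_i\big(\alpha/t+\beta+o(1)\big)\le t_i/r.
$$

By Lemma 2(*a*), these indices form a set $H$ to which Lemma 5 applies. Optimizing over $t$ and $r$ with Lemma 6 gives $T(d_\omega)\ge N^{(\theta(\omega)-o(1))K}$. Lemma 4 with $S=\emptyset$ and $J=H$, followed by $t\uparrow1$ and $r\uparrow r(1)$, gives $R_{d_\omega}\ge(1-o(1))KL/(\alpha+\beta)$.

For the upper bounds, let $t\in(0,1]$ and put $\xi=r(t)\lambda/t$ and $\zeta=r(t)\gamma$. Then $\omega\xi+(1-\omega)\zeta=1$. Let $h_\omega$, $h_{\rm s}$ and $h_{\rm l}$ be the $i$th term of (5) for the three diagonals. The reciprocal of this term is affine in $d_i$, so

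$$
1/h_\omega=\omega/h_{\rm s}+(1-\omega)/h_{\rm l}.
$$

The Cauchy–Schwarz inequality gives $h_\omega\le\omega\xi^2h_{\rm s}+(1-\omega)\zeta^2h_{\rm l}$. Summing over $i$, we obtain

$$
F_{d_\omega}(y)\le\omega\xi^2F_{d_{\rm s}}(y)+(1-\omega)\zeta^2F_{d_{\rm l}}(y). \tag{19}
$$

Let $y$ be as in Lemma 7. Proposition 3 and (6) give $F_{d_{\rm s}}(y)\le(1+o(1))(t/\lambda)e^Ty$. Proposition 2(*a*) gives $F_{d_{\rm l}}(y)\le e^Ty/\gamma+o(K)$. Therefore

$$
F_{d_\omega}(y)\le r(t)\big(\omega\xi+(1-\omega)\zeta\big)e^Ty+o(K)=r(t)e^Ty+o(K).
$$

The error is uniform in $t$, because $r(t)\le1/\lambda$ and $\omega\xi\le1$. Lemma 7 now bounds the sorted search.

At the root, Lemma 2(*c*) gives $F_{d_{\rm s}}(y)\le(1+o(1))K/\lambda$ for every feasible $y$. Using (19) with $t=1$ and then Lemma 3, we get $R_{d_\omega}\le(1+o(1))KL/(\alpha+\beta)$.

The only property of $d_{\rm s}$ used is Proposition 3, which $\lambda_{\min}(Q)e$ shares. □

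**Corollary 1** *For every $\rho\in(0,1)$, the exponents (1) compare as follows.*

(*a*) *The large SDP beats the small SDP: $\theta(0)=\rho^2<\rho/(2-\rho)=\theta(1)$.*

(*b*) *The combination $d_\omega$ has a smaller exponent than both if and only if $0<\sqrt\omega<2\rho/(2-\rho+\rho^2)$. For $d_{\rm c}$, this means*

$$
\rho>\tfrac12\Big(1+2\sqrt2-\sqrt{1+4\sqrt2}\Big),\qquad\text{that is,}\qquad \lim m/n<2.566\ldots
$$

(*c*) *The best weight is $\omega=\rho^2/4$, with exponent $2\rho^2/(2+\rho-\rho^2)$. This is strictly greater than $\theta_*$.*

Proof. Part (*a*) follows from $\rho(2-\rho)<1$. For $\omega>0$, clearing denominators in $\theta(\omega)<\rho^2$ gives $\sqrt\omega\,(2-\rho+\rho^2)<2\rho$, which is (*b*). The derivative of (1) with respect to $\sqrt\omega$ has the sign of $2\sqrt\omega-\rho$, which gives the minimizer in (*c*). The final comparison follows from $(1+\sqrt{1-\rho^2})^2>1+\rho(1-\rho)/2$. □

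**Theorem 2** *Let Assumption 1 hold, and let $d_*$ be given by (9). Then, in probability,*

$$
\frac{\log T(d_*)}{\log\binom nK}\to\theta_*,\qquad
\frac{\log T_{\rm dyn}}{\log\binom nK}\to\theta_*,\qquad
\frac{R_{d_*}}{R^*}\to\frac1\gamma,
$$

*with $\theta_*$ given by (2). The sorted search with $d_*$ attains this exponent.*

Proof. Take $\alpha=\gamma$ and $\beta=0$, so that $r(t)=t/\gamma$ and $\vartheta(\gamma,0)=\theta_*$. Inequality (10) implies (16). By Lemma 7,

$$
T_{\rm dyn}\le T(d_*)\le N^{(\theta_*+o(1))K}.
$$

Conversely, fix $t\in(\gamma,1)$ and $1<r<t/\gamma$. By (4), every diagonal allowed at a leaf with $|Z|\le2n/L$ satisfies $d_i\le\gamma+o(1)\le t_i/r$ for all free $i\in H_t$. Lemmas 5 and 6 give $T_{\rm dyn}\ge N^{(\theta_*-o(1))K}$.

The limit of the root bound follows from Proposition 1 and (7). □

# 5. Concluding Remarks

Under Assumption 1, root bounds and optimal tree sizes rank the diagonal decompositions differently. At $m=2n$, the exponents order $d_{\rm c}$, $d_{\rm l}$ and $d_{\rm s}$ as most of the node counts of Zheng et al. (2014) do for subset selection without sign constraints. The two-level diagonal has the same limiting root gap as $d_{\rm l}$, needs no SDP, and has the best exponent available to any choice of diagonals in the tree.

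The theorems are asymptotic, and their error terms decay slowly in $\log(n/K)$. They offer a mechanism for the reported reversal, but they do not predict node counts at $n\le100$. We have not tested $d_*$ numerically.

The lower bounds concern exact optimality. Their proof also allows a pruning tolerance of $o(R^*)$. It does not allow a fixed relative tolerance on the residual, since the selected variables explain a vanishing fraction of $\|b\|^2$ in this regime. Strong sparse signals, sign or threshold constraints, additional cutting planes and general branching disjunctions are not covered.
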